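# Trading Attention Scale for Heads in In-Context Threshold Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax head can locate a decision-stump threshold from $N$ labeled examples at the Bayes rate once its inverse temperature is of order $N$. We ask whether several soft heads can replace one sharp head, and we determine the exchange rate. For any $H$ self-attention heads with identity value maps and distinct inverse temperatures $\mu_h$, the best mean squared error over all decoders is, up to constants,
$$\frac1{N\,(H^2+\sum_h|\mu_h|)}+\frac1{N^2}.$$
Thus inverse temperatures add across heads, and order $\sqrt N$ heads with bounded logits are necessary and sufficient for the Bayes rate. If the decoder's Lipschitz constant must be polynomial in $N$, extra heads save exactly one logarithm: the required scale is $N/\log N$. The upper bounds use monotone exponential sums, whose construction also removes a logarithmic loss from an inequality of Erdélyi. The lower bounds show that small movements of the other observations hide a change of label near the threshold.

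## 1 Introduction

In-context learning turns a pretrained network into a statistical procedure that reads a dataset and returns an answer with its weights fixed (Garg et al., 2022). When the answer is a parameter, the network is an amortized estimator (Zammit-Mangion et al., 2025). Such networks often pool the data into a few numbers and then decode them. No decoder or training method can recover what the pooling discards.

Le, Lok, Nitanda and Tan (2026) analyze this pipeline for a threshold $\alpha$. The context consists of independent $X_i\sim\mathrm{Unif}(0,1)$ with labels $Y_i=\mathbf 1\{X_i\le\alpha\}$, and the estimator is
$$F_N(\lambda,\mu)=\frac{\sum_{i=1}^N X_ie^{\lambda Y_i+\mu X_i}}{\sum_{i=1}^N e^{\lambda Y_i+\mu X_i}}.\tag{1}$$
After $\lambda/\mu$ is calibrated, its error at interior thresholds is $\widetilde O(\mu^{-1}+N^{-1})$. The Bayes rate therefore calls for a scale $\mu$ of about $N$, and they prove that training increases $\mu$ only as $t^{1/4}$.

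An attention layer, however, has many heads and is followed by a decoder. This raises two questions. *How much information about $\alpha$ does a collection of heads retain, and must any of them be sharp?* And how much of that information can a numerically stable decoder extract?

We answer both up to constant factors.

- **Inverse temperatures add.** The information in a bank of heads is governed by $H^2+\sum_h|\mu_h|$, for every $N$ and every choice of distinct $\mu_h$ (Theorem 3.1).
- **Divergence is unnecessary.** With $H$ heads of the form (1) and parameters bounded by $B$, the Bayes rate is attainable exactly when $H^2+HB\gtrsim N$ (Theorem 3.2).
- **Stability makes it necessary again.** With a polynomially Lipschitz decoder and any number of heads, the condition becomes $B\gtrsim N/\log N$ (Theorem 3.3).

Section 2 defines the model and Section 3 states the results. Sections 4 and 5 present the two main ingredients. Sections 6 and 7 discuss earlier work and scope. The appendices contain the proofs.

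## 2 Problem and attention banks

**Tasks and risk.** Fix $\rho\in(0,1/2)$ and let $\alpha\in[\rho,1-\rho]$. The risk of a statistic $S$ of the context is
$$\mathfrak R(S)=\inf_g\ \sup_\alpha\ \mathbb E_\alpha\,(g(S)-\alpha)^2,$$
where the decoder $g$ is any measurable function. All our lower bounds also hold for the risk averaged over the uniform prior on $\alpha$. Constants, including those in $\asymp$, depend only on $\rho$.

**Statistical benchmark.** Write
$$r_N(K)=\frac1{NK}+\frac1{N^2}.$$
The label average has risk of order $r_N(1)$. The Bayes estimator has risk of order $r_N(N)\asymp N^{-2}$.

**Heads.** Le et al. use context tokens $(X_i,Y_i,0)$, a readout token $(0,0,1)$, and the key vector $(\mu,\lambda,0)$. If the readout also attends to itself and the value map is the identity, the output is
$$A_N(\lambda,\mu)=\frac{\big(\sum_iX_iw_i,\ \sum_iY_iw_i,\ 1\big)}{1+\sum_iw_i},\qquad w_i=e^{\lambda Y_i+\mu X_i}.$$
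We call $A_N$ a *full head* and $F_N$ a *scalar head*. A full head determines the scalar head and the two sums $\sum_iY_ie^{\mu X_i}$ and $\sum_i(1-Y_i)e^{\mu X_i}$. A *bank* is a finite list of heads.

**Exponential sums.** For a multiset $\Lambda$ of $d$ real numbers, let $E(\Lambda)$ be the span of the functions $x^je^{\nu x}$, with $\nu\in\Lambda$ and $j$ less than the multiplicity of $\nu$. Its *resolution* is
$$K(\Lambda)=d^2+\sum_{\nu\in\Lambda}|\nu|.$$

## 3 Risk of a bank of heads

The first theorem applies to each bank individually.

**Theorem 3.1 (Additive resolution).** *For all $N,H\ge1$, all real $\lambda_1,\dots,\lambda_H$, and all distinct real $\mu_1,\dots,\mu_H$,*
$$\mathfrak R\big((A_N(\lambda_h,\mu_h))_{h\le H}\big)\asymp r_N\Big(H^2+\sum_{h=1}^H|\mu_h|\Big).$$
*The lower bound does not require distinctness.*

For example, $H$ heads at scales near $\mu\ge H$ are as informative as one head at scale $H\mu$. When the bank can be chosen, scalar heads suffice.

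**Theorem 3.2 (Heads against scale).** *For all $N\ge1$, $H\ge3$ and $B\ge1$,*
$$\inf_{(\lambda_h,\mu_h)\in[-B,B]^2}\mathfrak R\big((F_N(\lambda_h,\mu_h))_{h\le H}\big)\asymp r_N(H^2+HB).$$

At $B=1$, every head gives every token a weight within a factor $e^2$ of $1/N$. Nevertheless, order $\sqrt N$ such heads locate $\alpha$ to within $O(1/N)$, and $o(\sqrt N)$ heads cannot.

The decoder that achieves this is necessarily ill-conditioned. Let $\mathfrak R_N(B,L)$ be the best worst-case risk over banks of scalar heads in $[-B,B]^2$, of any size, and decoders that are $L$-Lipschitz for the $\ell^\infty$ norm.

**Theorem 3.3 (Stable decoding).** *For $L\ge N\ge2$ and $B\ge1$,*
$$\mathfrak R_N(B,L)\ge c\,r_N(\log^2L+B\log L).$$
*This bound remains true with unrestricted $\lambda_h$. There is a constant $C_0$ such that, if $L\ge N^{C_0}$ and $B\ge\log L$, then*
$$\mathfrak R_N(B,L)\asymp r_N(B\log L).$$

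Polynomial $L$ covers fixed-depth ReLU decoders with polynomial widths and weights. With $L=N^{C_0}$, the Bayes rate is attainable if and only if $B\gtrsim N/\log N$. With bounded $B$, it requires $L\ge e^{c\sqrt N}$.

**Consequences for pretraining.** The theorems apply to any frozen checkpoint, by conditioning on its training data. From $m$ tasks of size $n$, Le et al. obtain $\widehat\mu\asymp A_{m,n}\asymp(m\wedge n)/\log(mn)$ and interior error $\widetilde O(A_{m,n}^{-1}+N^{-1})$. By Theorem 3.1, the optimal root-mean-square error of the full head at that checkpoint is of order
$$(NA_{m,n})^{-1/2}+N^{-1}.$$
This holds on the closed threshold interval and has no floor as $N\to\infty$. The lower bounds also limit the speed of training.

**Corollary 3.4 (Training time).** *Train the parameters $(\lambda_h,\mu_h)$ of $H$ scalar heads jointly with any decoder, by Euclidean gradient flow on a nonnegative loss. Suppose that initially the loss is at most one and $|\mu_h|\le1$. At time $t$, the fresh-context risk is at least $c\,r_N(H^2+\sqrt{Ht})$. If the decoder at that time is $L$-Lipschitz, with $L\ge N\ge2$, the risk is also at least $c\,r_N(\log^2L+\sqrt t\log L)$.*

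## 4 From exponents to estimators

The space $E(\Lambda)$ is translation invariant. A bank can therefore slide any function from its span along the positive examples, and we need one that detects where they end.

Call a continuous $f$ an *edge kernel of resolution $K$* if it is positive and nonincreasing on $[-1,1)$, satisfies $f(0)=1$, and obeys
$$c\min(t,K^{-1})\le I(t):=\int_0^tf(u)\,du\le\frac CK\qquad(0\le t\le1).\tag{2}$$
Multiplication by $e^{-\nu u}$ with $0\le\nu\le K$ preserves this property, with $c/e$ in place of $c$.

**Proposition 4.1 (Monotone kernels).** *For every multiset $\Lambda\subset[0,\infty)$, the space $E(-\Lambda)$ contains an edge kernel of resolution $K(\Lambda)$, with universal constants.*

The difficult case has exponents spread over many scales. There we start from a bounded oscillating element and divide out four of its zeros. The quotient leaves the space, but a comparison argument returns an element of the space that decays at least as fast.

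Given an edge kernel, define
$$\widehat I(a)=\frac1N\sum_iY_if(a-X_i),\qquad \widehat\alpha=\sup\{a\in[0,1]:\widehat I(a)\ge I(a)\}.\tag{3}$$
The function $\widehat I-I$ is strictly decreasing and has mean zero at $a=\alpha$.

**Proposition 4.2 (Accuracy of the crossing point).** *For all $N\ge1$ and $t>0$,*
$$\mathbb P_\alpha(|\widehat\alpha-\alpha|>t)\le2e^{-cN\min(Kt^2,\,t)}.$$
*Consequently $\mathbb E_\alpha(\widehat\alpha-\alpha)^2\le Cr_N(K)$.*

Appendix B proves both propositions.

## 5 From sampling noise to lower bounds

Let $\phi$ be a vector of basis functions for $E(\Lambda)$, put $K=K(\Lambda)$, and set
$$S_\Lambda=\Big(\sum_iY_i\phi(X_i),\ \sum_i(1-Y_i)\phi(X_i)\Big).$$
The decoder sees these real numbers exactly, so comparing means and variances is not enough. We need a bound in total variation that stays sharp as the dimension grows.

**Proposition 5.1 (Indistinguishable thresholds).** *For $\alpha,\alpha'\in[\rho,1-\rho]$, the laws of $S_\Lambda$ under $\alpha$ and $\alpha'$ are within total variation distance*
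$$C\,|\alpha-\alpha'|\sqrt{N\min(K,N)}.$$

Moving the threshold changes about $N|\alpha-\alpha'|$ labels. The proposition says that each change is visible only to the extent $\sqrt{K/N}$. Its main step is the following lemma.

**Lemma 5.2 (Hiding one observation).** *Let $W=\sum_{i\le n}\phi(U_i)$ for independent $U_i\sim\mathrm{Unif}(0,1)$. If $y,y'\in[1-K^{-1},1+K^{-1}]$, then*
$$\mathrm{TV}\big(W+\phi(y),\,W+\phi(y')\big)\le C\sqrt{K/n}.$$

A block of $O(K)$ observations can be perturbed so as to imitate a movement of $y$ exactly, in every coordinate of $\phi$. Sharing this perturbation among order $n/K$ blocks gives the square root. Appendix C has the details.

## 6 Related Work

**Attention estimators of boundaries.** The model is that of Le et al. (2026). Eppert et al. (2026) use the fact that a head is a derivative of the empirical cumulant-generating function, as we do in proving Theorem 3.2. For uniform location, they train a symmetric pair of heads to scale $N^{1-\epsilon}$ and obtain risk $O(N^{-2+\epsilon})$. That is the analogue of our upper bound for fixed $H$. Both papers reach fast rates through scale. We know of no earlier trade-off between heads and scale for this problem, or of a lower bound against arbitrary decoders.

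**Limits of pooling.** Bounded logits force attention to disperse on long inputs (Veličković et al., 2024). Representing a maximum exactly by continuous sum pooling takes $N$ features (Wagstaff et al., 2019). Our results give the corresponding requirements for statistical accuracy.

**Information in moments.** Li and Fearnhead (2018) study asymptotic efficiency given summaries of fixed dimension, and Kaleche (2026) studies the resolution of polynomial moment tests. The square $H^2$ is familiar from the edge resolution of the Lanczos method (Kuczyński and Woźniakowski, 1992). Our integration by parts follows the variational treatment of Fisher information by Ball, Barthe and Naor (2003). Standard bounds for random Gram matrices (Cohen et al., 2013) would cost a logarithm, which Appendix C avoids.

**Exponential sums.** The quantities $\sum|\nu|$ and $d^2+\sum|\nu|$ govern the inequalities of Newman (1976) and Erdélyi (2007), and Lemma A.1 is a version of these. Our kernel construction uses the Pinkus–Smith comparison method (Smith, 1978), Newman's Blaschke product, and a zero-counting argument of Borwein (1990). For monotone sums of $d$ exponentials, Erdélyi (2008, Theorem 1) showed that Newman's inequality is sharp up to a factor $\log d$. The zero-deletion step in Lemma B.1 removes this factor; see Remark B.2.

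## 7 Discussion

Growing attention scale is one of two ways to retain information about a threshold. The other is to use many heads, which moves the large numbers from the keys into the decoder. Theorem 3.3 prices that move, and shows that for stable decoders the divergence found by Le et al. cannot be avoided at any width.

**Scope and further questions.** The results concern one attention layer, keys linear in the raw tokens, noiseless labels, and a known uniform design. The lower bounds cover every training procedure. The decoders in the upper bounds are constructed, and we do not show that gradient descent finds them. Sharp constants and the effect of depth remain open.

# Supplementary Material

**Roadmap.** Appendix A bounds exponential sums and their derivatives. Appendices B and C prove the results of Sections 4 and 5. Appendix D deduces the main theorems.

## A Basic Estimates for Exponential Sums

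Norms in this appendix are on $[0,1]$. The divided differences of $\nu\mapsto e^{\nu x}$ form a basis of $E(\Lambda)$ that varies continuously with $\Lambda$. Repeated exponents can therefore be treated as limits of distinct ones.

**Lemma A.1.** *Let $\phi$ be an orthonormal basis of $E(\Lambda)$ in $L^2[0,1]$, and let $K=K(\Lambda)$. Then $|\phi(0)|^2+|\phi(1)|^2\le2K$, and $\phi'=M\phi$ for a constant matrix with $\|M\|_{\rm HS}\le2K$.*

*Proof.* Assume that the exponents $\nu_i$ are distinct, and let $G(s)$ be the Gram matrix of the $e^{\nu_ix}$ on $[0,s]$. Jacobi's formula gives $(\log\det G)'(1)=|\phi(1)|^2$.

The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980) states that
$$\det(e^{\nu_ix_j})=c_d\,\Delta(\nu)\Delta(x)\int_{U(d)}e^{\sum_{i,j}\nu_i|U_{ij}|^2x_j}\,dU,$$
where $\Delta$ is the Vandermonde determinant and $dU$ is Haar measure. With Andréief's identity, it gives
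$$\det G(s)=c_\Lambda\,s^{d^2}\int_{[0,1]^d}\Delta(x)^2\Big(\int e^{s\sum_{i,j}\nu_i|U_{ij}|^2x_j}\,dU\Big)^2dx.$$
Since $\sum_j|U_{ij}|^2x_j\in[0,1]$, differentiation yields $|\phi(1)|^2\le d^2+2\sum_i(\nu_i)_+$. Reflection gives $|\phi(0)|^2\le d^2+2\sum_i(\nu_i)_-$, and the first claim follows.

The norm $\|M\|_{\rm HS}$ is the same in every orthonormal basis. In the Gram–Schmidt basis, $M$ is triangular, so $\|M\|_{\rm HS}\le\|M+M^\top\|_{\rm HS}$. Integrating $(\phi\phi^\top)'$ gives $M+M^\top=\phi(1)\phi(1)^\top-\phi(0)\phi(0)^\top$, which has norm at most $2K$. ∎

Because $\phi(x+t)=e^{tM}\phi(x)$, we obtain
$$\int_0^1|\phi'|^2\le4K^2,\qquad|\phi^{(j)}(x+t)|\le e^{2K|t|}|\phi^{(j)}(x)|\quad(j=0,1).\tag{4}$$
Also, every $f\in E(\Lambda)$ satisfies
$$\|f'\|_2\le2K\|f\|_2,\qquad\|f\|_\infty\le5K\|f\|_1.\tag{5}$$
The second bound follows from $\|f\|_\infty^2\le\|f\|_2^2+2\|f\|_2\|f'\|_2\le5K\|f\|_\infty\|f\|_1$.

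## B Edge Kernels and Their Estimators

### B.1 Comparison and deletion of zeros

Call functions $\psi_j(u)=\int e^{-\nu u}\sigma_j(d\nu)$, $j\le d$, *ordered* if the $\sigma_j$ are nonzero finite positive measures carried by disjoint bounded intervals, listed from right to left. Single points count as intervals.

By the Descartes–Laguerre rule (Pólya and Szegő, 1976, Part V), a nontrivial combination of ordered functions has at most as many real zeros, with multiplicity, as its coefficients have sign changes. As $u\to-\infty$, it has the sign of its first nonzero coefficient.

Let $\mathcal Z$ be a multiset of $d-1$ points in $(0,\infty)$. By this rule, exactly one combination $g[\psi;\mathcal Z]$ vanishes on $\mathcal Z$ and equals one at zero. It has no other zeros, and its coefficients have signs $+,-,+,\dots$. When $\psi_j$ is $e_j(u):=e^{-\mu_ju}$, we write $g[\mu_1,\dots,\mu_d;\mathcal Z]$.

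**Lemma B.1.** *Let $\mu_1>\dots>\mu_d$ and $g=g[\mu_1,\dots,\mu_d;\mathcal Z]$. The following hold on $[0,\infty)$.*

1. *If $\psi$ is ordered and each $\sigma_j$ is carried by $(-\infty,\mu_j)$, then $|g|\le|g[\psi;\mathcal Z]|$.*
2. *If $\mu_d>0$, then $|g(u)|\le\prod_{z\in\mathcal Z}|1-u/z|$.*
3. *If $\mathcal Z'$ is $\mathcal Z$ with one copy of $z$ deleted, then*
$$|1-u/z|\cdot\big|g[\mu_1,\dots,\mu_{d-1};\mathcal Z'](u)\big|\le|g(u)|.$$

*Proof.* For part 1, let $h_j=g[e_1,\dots,e_j,\psi_{j+1},\dots,\psi_d;\mathcal Z]$. The difference $h_j-h_{j-1}$ is a combination of the $d+1$ ordered functions $e_1,\dots,e_j,\psi_j,\dots,\psi_d$. Its $j$th coefficient has sign $(-1)^{j-1}$, and it has the $d$ zeros $\mathcal Z\cup\{0\}$. Hence it has no other zeros, and its coefficients alternate starting with a positive one.

The difference is thus positive on $(-\infty,0)$ and changes sign at zero. On $(0,\infty)$ its sign is opposite to the common sign of $h_j$ and $h_{j-1}$. So $|h_j|\le|h_{j-1}|$ there, and part 1 follows by iteration.

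For part 2, apply part 1 with $\psi_j(u)=e^{-\epsilon(d-j)u}$. Then $g[\psi;\mathcal Z](u)=\prod_z(e^{-\epsilon u}-e^{-\epsilon z})/(1-e^{-\epsilon z})$. Let $\epsilon\downarrow0$.

For part 3, write $g(u)=\sum_jc_je^{-\mu_j(u-z)}$, where $\sum_jc_j=g(z)=0$. Summation by parts gives
$$\frac{g(u)}{1-u/z}=z\sum_{j<d}(c_1+\dots+c_j)\,\psi_j(u),\qquad\psi_j(u)=\int_{\mu_{j+1}}^{\mu_j}e^{\nu z}e^{-\nu u}\,d\nu.$$
The quotient is therefore $g[\psi;\mathcal Z']$, and part 1 applies. ∎

### B.2 Proof of Proposition 4.1

Put $K=K(\Lambda)$. It suffices to find $f\in E(-\Lambda)$ that is nonnegative and nonincreasing on $(-\infty,1]$, with $f(0)=1$ and $\int_0^1f\le C/K$. Strict positivity then follows from analyticity. Moreover, (5) gives $1-f(u)\le\sqrt u\,\|f'\|_2\le C\sqrt{Ku}$, which implies the lower bound in (2).

Such functions are bounded by one on $[0,1]$, so they have subsequential limits as exponents merge. We may therefore assume $\mu_1>\dots>\mu_d\ge0$. Write $\Sigma=\sum_j\mu_j$.

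We use one observation twice. Suppose that $g\ge0$ lies in a space of resolution at most $K$, that $g(0)=1$, and that $g(u)\le C(Ku)^{-4}$ for $C/K\le u\le R$, where $R\in\{1,\infty\}$. Then $\int_0^Rg\ge1/(5K)$ by (5), and so
$$\int_0^Rug(u)\,du\le\frac CK\int_0^Rg+\frac C{K^2}\le\frac{C'}K\int_0^Rg.\tag{6}$$

**Case 1: $\Sigma\le d^2$.** If $d=1$, take $f(u)=e^{-\mu_1u}$. Otherwise, let $k$ be the largest odd integer with $4k-2\le d$, so that $k^2\asymp K$. Define a polynomial $p$ by
$$p(\sin^2\theta)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^8.$$
It has degree $4k-4$, and all its zeros lie in $(0,1)$ and have even multiplicity. Also $p(0)=1$ and $p(u)\le(k^2u)^{-4}$ on $(0,1]$.

Let $\mathcal Z$ be its zero multiset and $g=g[\mu_1-\mu_d,\dots,\mu_{4k-3}-\mu_d;\mathcal Z]$. Then $g\ge0$ on $\mathbb R$, and $g\le p$ on $[0,1]$ by Lemma B.1(2). By (6), we can take
$$f(u)=e^{-\mu_du}\int_u^1g\Big/\int_0^1g.$$

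**Case 2: $\Sigma>d^2$.** Let $s=\epsilon\Sigma$ for a small universal $\epsilon\le1/8$, chosen below. If $\mu_1\ge s$, take $f(u)=e^{-\mu_1u}$.

Otherwise, discard at most two of the smallest exponents so that an even number $q$ remain, all positive. Their sum $\Sigma'$ is at least $\Sigma/2$. Let $V$ be the span of $1,e_1,\dots,e_q$. A nonzero element of $V$ has at most $q$ zeros on the compact interval $[0,\infty]$.

*Step 1: $V$ approximates functions at scale $1/s$.* For $\nu\ge s$, put
$$\mathcal B(z)=\prod_{j\le q}\frac{z-\mu_j}{z+\mu_j},\qquad\beta=\frac1{\mathcal B(-\nu)}=\prod_{j\le q}\frac{\nu-\mu_j}{\nu+\mu_j}\le e^{-2\Sigma'/\nu}.$$
Let $h$ have Laplace transform $\beta\mathcal B(z)/(z+\nu)$. Partial fractions show that $h-e^{-\nu u}\in V$.

On the imaginary axis, $|\mathcal B|=1$. The transform of $h'$ is $\beta\{z\mathcal B(z)/(z+\nu)-1\}$, which is bounded there by $\beta\min\{2,(\nu+2\Sigma')/|z|\}$. Plancherel's theorem on the half-line gives
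$$\|h\|_\infty^2\le2\|h\|_2\|h'\|_2\le Ce^{-4\Sigma'/\nu}\sqrt{1+\Sigma'/\nu}.$$
For $\nu=js$ with $j$ fixed, this tends to zero with $\epsilon$, uniformly in the exponents. Now apply Weierstrass's theorem in the variable $e^{-su}$. For each fixed $\chi\in C[0,\infty]$, the function $\chi(s\,\cdot)$ is within $1/2$ of an element of $V$ once $\epsilon$ is small enough, depending only on $\chi$.

Choose $\epsilon$ so that this holds for three fixed functions $\chi_1,\chi_2,\chi_3$, where $\chi_i$ vanishes outside $(i-1,i)$ and takes the values $2,-2,2$ at three increasing points.

*Step 2: locating two double zeros.* The Chebyshev polynomial of $V$ is an element $T$ with $|T|\le1$ and $T(u_j)=(-1)^j$ at points $0\le u_0<\dots<u_q\le\infty$ (Borwein and Erdélyi, 1995, §3.3). Since $T'$ has at most $q-1$ real zeros, $u_0=0$ and $u_q=\infty$.

For $i=1,2,3$, the interval $((i-1)/s,i/s)$ contains some $u_j$. Indeed, suppose it does not, and take $v\in V$ within $1/2$ of $\chi_i(s\,\cdot)$. Then $T-v$ has a zero in each of the $q$ gaps between the $u_j$, and at least two in one gap, which is impossible. Hence $u_1<u_3<3/s$.

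*Step 3: deleting them.* The function $(1+T)/2$ takes values in $[0,1]$ on the half-line. It equals $g[\mu_1,\dots,\mu_q,0;\mathcal Z]$, where $\mathcal Z$ contains each of $u_1,u_3,\dots,u_{q-1}$ twice.

Apply Lemma B.1(3) four times to delete both copies of $u_1$ and $u_3$. The result is a function $g\in\operatorname{span}(e_1,\dots,e_{q-3})$ with $g(0)=1$. Its zeros are all double, so $g\ge0$ on $\mathbb R$, and
$$g(u)\le(1-u/u_1)^{-2}(1-u/u_3)^{-2}\le(su/6)^{-4}\qquad(u\ge6/s).$$
Since $s\asymp K$, (6) shows that $f(u)=\int_u^\infty g\big/\int_0^\infty g$ has the required properties. ∎

**Remark B.2.** In Case 2, $f$ decreases on all of $\mathbb R$ and $\int_0^\infty f\le C/\Sigma$. Hence $\sup_{u\ge0}|f'|\ge c\,\Sigma\sup_{u\ge0}|f|$. This inequality is invariant under a common rescaling of the exponents, so the restriction $\Sigma>d^2$ can be dropped. This is the lower bound of Erdélyi (2008, Theorem 1) without its logarithmic loss.

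### B.3 Proof of Proposition 4.2

We show that each of the inequalities
$$\widehat I(\alpha+t)<I(\alpha+t)-\tfrac12I(t),\qquad\widehat I(\alpha-t)>I(\alpha-t)+\tfrac t2\tag{7}$$
fails with probability at most $e^{-cN\min(Kt^2,t)}$, whenever its argument lies in $[0,1]$. Monotonicity then gives the tail bound, and integration gives the risk bound.

The summands of $\widehat I(\alpha+t)$ lie in $[0,f(t)]$. They have mean $I(\alpha+t)-I(t)$ and second moment at most $f(t)I(1)$. By Bernstein's inequality and $I(t)\ge tf(t)$, the first failure probability is at most
$$\exp\Big(-\frac{cNI(t)^2}{f(t)I(1)}\Big)\le\exp\Big(-cNt\,\frac{I(t)}{I(1)}\Big).$$
By (2), $I(t)/I(1)\ge c\min(Kt,1)$.

Next, $\widehat I(\alpha-t)$ is at least the average of $Y_i\min\{1,f(\alpha-t-X_i)\}$. These variables lie in $[0,1]$ and have mean $I(\alpha-t)+t\le C/K+t$. Chernoff's bound gives a failure probability of at most $\exp\{-Nt^2/(8(C/K+t))\}$. ∎

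## C Total Variation Estimates

### C.1 Proof of Lemma 5.2

A change of basis does not affect total variation, so take $\phi$ orthonormal. Let $b=\lceil C_1K\rceil$ for a large universal $C_1\ge4$. We may assume $n\ge8b$, since otherwise the bound is trivial.

**Step 1: smooth coordinates.** Let $\xi$ be uniform on $[1/b,1-1/b]$. Independently, let $z$ have density $\omega(z)\propto\cos^4(\pi z/2)$ on $[-1,1]$. Then $\xi+z/b$ lies in $[0,1]$ and has density at most two. We can therefore generate the $U_i$ so that each, independently with probability $1/2$, has the form $\xi_i+z_i/b$.

Except with probability $4/n$, at least $n/4$ observations have this form. From them, make $J=\lfloor n/(4b)\rfloor$ blocks of size $b$.

**Step 2: well-conditioned blocks.** Within one block, write $u_j=\xi_j+z_j/b$. Let $\Phi$ have rows $b^{-1/2}\phi(u_j)^\top$, let $\Psi$ have rows $b^{-3/2}\phi'(u_j)^\top$, and put $\Gamma=\Phi^\top\Phi$. Call the block *good* if
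$$\Gamma\succeq\tfrac14\mathrm{Id}\quad\text{and}\quad\|\Psi\|_{\rm HS}\le1\qquad\text{for every }z\in[-1,1]^b.$$
This event depends only on the $\xi_j$. We claim that it has probability at least $1/2$.

By (4), $\mathbb E\sup_z\|\Psi\|_{\rm HS}^2\le CK^2/b^2$. To bound $\Gamma$, let $\pi=b^{-1}\sum_j\delta_{u_j}$ and
$$Q(x)=\sup_{0\le x'\le x}\Big\{\frac{x-x'}2-\pi((x',x])\Big\}.$$
The function $Q(x)-x/2+\pi((0,x])$ is nondecreasing, so $d\pi\ge dx/2-dQ$. For $f\in E(\Lambda)$ with $\|f\|_2=1$, integration by parts gives
$$\int f^2d\pi\ \ge\ \frac12-Q(1)f(1)^2+2\int_0^1Qff'\ \ge\ \frac12-2KQ(1)-2\Big(\int_0^1Q^2|\phi'|^2\Big)^{1/2}.\tag{8}$$

Suppose that $\sup_zQ(x)>t\ge2/b$. Then for some $z$ and some integer $k\ge0$, the interval $(x-2t-2k/b,\,x]$ lies in $(0,1]$ and contains at most $k$ of the $u_j$. After it is shortened by $1/b$ at both ends, it contains at most $k$ of the $\xi_j$. That count is binomial with mean at least $bt+2k$. Chernoff's bound and a union over $k$ give
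$$\mathbb P\big(\sup_zQ(x)>t\big)\le\sum_{k\ge0}e^{-(bt+2k)/8}\le Ce^{-bt/8}.$$
Hence $\mathbb E\sup_zQ(x)^2\le C/b^2$ for every $x$. By (4), the suprema over $z$ of the two subtracted terms in (8) have expectation at most $CK/b$. Markov's inequality proves the claim when $C_1$ is large.

**Step 3: imitating a movement of $y$.** Fix a good block and $|y-1|\le1/K$, so that $|\phi(y)|\le C\sqrt K$. Define a vector field on $[-1,1]^b$ by
$$v(z)=\sqrt b\,\Phi\Gamma^{-1}\phi(y).$$
It satisfies $b^{-1}\sum_jv_j\phi(u_j)=\phi(y)$. Multiplying by $M$ gives
$$\sum_jv_j\,\partial_{z_j}W=\phi'(y).\tag{9}$$
Since $d\Phi=\operatorname{diag}(dz)\Psi$, the Jacobian of $v$ is
$$\nabla v=\sqrt b\,(\mathrm{Id}-\Phi\Gamma^{-1}\Phi^\top)\operatorname{diag}\big(\Psi\Gamma^{-1}\phi(y)\big)-\Phi\Gamma^{-1}\Psi^\top\operatorname{diag}(v).$$
Here $\Phi\Gamma^{-1}\Phi^\top$ is an orthogonal projection and $\|\Phi\Gamma^{-1}\|_{\rm op}\le2$. Therefore
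$$|v|+\|\nabla v\|_{\rm HS}\le C\sqrt b\,|\phi(y)|\le CK.$$

Let $s=(\log\omega)'$ and $\delta v=\sum_j\{\partial_jv_j+s(z_j)v_j\}$. Integration by parts in $z$ has no boundary terms, and it gives $\mathbb E\,\delta v=0$ and
$$\mathbb E(\delta v)^2=\mathbb E\operatorname{tr}\big((\nabla v)^2\big)-\sum_j\mathbb E\,s'(z_j)v_j^2.$$
For our density, $s'=-\pi^2-s^2/4$. For any smooth $h$ on $[-1,1]$, the identity $\int(h^2s\omega)'=0$ yields
$$\tfrac34\mathbb Eh^2s^2=\pi^2\mathbb Eh^2-2\mathbb Ehh's\le\pi^2\mathbb Eh^2+\tfrac14\mathbb Eh^2s^2+4\mathbb Eh'^2.$$
Thus $\mathbb E|s'|h^2\le C\,\mathbb E(h^2+h'^2)$. Applying this to $v_j$ as a function of $z_j$ and summing over $j$, we obtain $\mathbb E(\delta v)^2\le CK^2$.

**Step 4: sharing among blocks.** Except with probability $4/J$, there are $J'\ge J/4$ good blocks. Condition on everything except their $z$-coordinates. Let $G$ be smooth with $|G|\le1$. Averaging (9) over the good blocks and integrating by parts gives
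$$\Big|\frac d{dy}\mathbb E\,G(W+\phi(y))\Big|=\Big|\mathbb E\Big[G(W+\phi(y))\,\frac1{J'}\sum_{\text{good blocks}}\delta v\Big]\Big|\le\frac{CK}{\sqrt{J'}},$$
because the terms $\delta v$ are independent and centered. Integrate from $y$ to $y'$, a distance of at most $2/K$, and add the exceptional probabilities. Since $J\asymp n/K$, the total is at most $C\sqrt{K/n}$. ∎

### C.2 Proof of Proposition 5.1

Put $e_+(x)=(\phi(x),0)$ and $e_-(x)=(0,\phi(x))$. Let $S^{(n)}$ be the statistic of $n$ observations with threshold $\alpha$. We first show that
$$\mathrm{TV}\big(S^{(n)}+e_\pm(x),\,S^{(n+1)}\big)\le C\sqrt{K/n}\qquad\text{if }|x-\alpha|\le\rho/K.\tag{10}$$
By reflection, it suffices to treat $e_+$. Let $x'$ be independent and uniform on $\mathcal J=[\alpha-\rho/K,\alpha]$.

Except with probability $C/n$, at least $\rho n/2$ labels are positive. Given the labels and the negative features, the positive features are independent and uniform on $[0,\alpha]$. Rescaling by $\alpha$ turns the space into $E(\alpha\Lambda)$, whose resolution is at most $K$. Lemma 5.2 then lets us replace $e_+(x)$ by $e_+(x')$ at cost $C\sqrt{K/n}$.

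A random permutation of $(X_1,\dots,X_n,x')$ has density $\#\{i:x_i\in\mathcal J\}/((n+1)|\mathcal J|)$ on $[0,1]^{n+1}$. Under the uniform law, this density has variance at most $K/(\rho n)$. Cauchy–Schwarz completes the proof of (10).

By subdividing, assume $0<\alpha'-\alpha\le\rho/K$. Change the threshold from $\alpha$ to $\alpha'$ for one observation at a time. At step $i$, nothing changes unless $X_i\in(\alpha,\alpha']$, in which case $e_-(X_i)$ becomes $e_+(X_i)$.

At least $(N-1)/2$ of the other observations share a threshold. Apply (10) to them, once with each sign. The step costs at most $(\alpha'-\alpha)\min\{1,C\sqrt{K/N}\}$, a bound that also holds trivially for $N=1$. Summing over the $N$ steps proves the proposition. ∎

## D Proofs of the Main Theorems

### D.1 Two-point bound

**Lemma D.1.** *There is $c_0>0$ with the following property. If the values of an estimator differ by at most $c_0/(2N)$ on any two contexts with the same $S_\Lambda$, then its prior-averaged risk is at least $c\,r_N(K(\Lambda))$.*

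*Proof.* Let $K=K(\Lambda)$ and $\varepsilon=c_0/\sqrt{N\min(K,N)}\ge c_0/N$, with $c_0\le(1-2\rho)/2$ small. By Proposition 5.1, contexts with thresholds $\alpha$ and $\alpha+\varepsilon$ can be coupled to have equal $S_\Lambda$ with probability at least $1/2$. On that event, the two absolute errors sum to at least $\varepsilon/2$. The two risks therefore sum to at least $\varepsilon^2/16$. Integrate over $\alpha\in[\rho,1-\rho-\varepsilon]$. ∎

### D.2 Proof of Theorem 3.1

Let $K=H^2+\sum_h|\mu_h|$. The bank is a function of $S_\Lambda$, where $\Lambda$ lists each $\mu_h$ twice. Since $K(\Lambda)\le4K$, Lemma D.1 gives the lower bound.

For the upper bound, split the $\mu_h$ by sign. One group has resolution at least $K/4$. After reflecting $(X,Y,\alpha)\mapsto(1-X,1-Y,1-\alpha)$ if necessary, its exponents are nonnegative. Let $f(u)=\sum_hc_he^{-\mu_hu}$ be its edge kernel. Then
$$\widehat I(a)=\frac1N\sum_hc_he^{-\mu_ha}\sum_iY_ie^{\mu_hX_i}$$
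is determined by the bank, and Proposition 4.2 applies. ∎

### D.3 Proof of Theorem 3.2

The lower bound follows from Theorem 3.1. For the upper bound, let $D=\lfloor(H-1)/2\rfloor$. Use the head $(-1,B)$ and the heads $(\lambda,B-j\tau)$ for $\lambda\in\{0,1\}$ and $0\le j<D$. As $\tau\downarrow0$, finite differences recover $\partial_\mu^jF_N(\lambda,B)$ for $j<D$. These are the first $D$ cumulants of the attention distribution $\pi_\lambda$ at $(\lambda,B)$. We first construct a decoder in this limit.

**Separating the classes.** If one label is absent, then $F_N(1,B)=F_N(0,B)$ and we output $1/2$. This has probability at most $2(1-\rho)^N\le C/N^2$.

Otherwise, let $p$ be the mass of the positive class under $\pi_0$, and let $m_+<m_-$ be the class means. Then
$$F_N(\lambda,B)-F_N(0,B)=\frac{(e^\lambda-1)\,p(1-p)(m_+-m_-)}{1+(e^\lambda-1)p}.$$
The ratio of these differences at $\lambda=1$ and $\lambda=-1$ is strictly monotone in $p$, so it determines $p$. The restriction of $\pi_0$ to the positive class equals $\{(1+(e-1)p)\pi_1-\pi_0\}/(e-1)$. We therefore know
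$$\sum_iY_iX_i^je^{BX_i}\Big/\sum_ie^{BX_i}\qquad(0\le j\le D).$$

**The estimator.** Let $f_0$ be the edge kernel for $D+1$ copies of $B/2$. Its resolution satisfies $K\ge B$ and $K\asymp H^2+HB$. Put $f=e^{-Bu/2}f_0$. The moments above determine $\widehat I/\bar w$, where
$$\bar w=\frac1N\sum_iw(X_i),\qquad w(x)=\frac{Be^{Bx}}{e^B-1}\in[0,2B],\qquad\mathbb Ew(X)=1.$$
Set $\widetilde\alpha=\sup\{a\in[0,1]:\widehat I(a)\ge\bar wI(a)\}$. We check that $\widetilde\alpha$ obeys the tail bound of Proposition 4.2 up to constants, by combining (7) with bounds on $\bar w$.

- For $\widetilde\alpha\ge\alpha-t$, it suffices that $\bar w-1\le cKt$. By Bernstein's inequality, this fails with probability at most $\exp\{-cN\min(K^2t^2,Kt)/B\}$.
- For $\widetilde\alpha\le\alpha+t$ with $t\le16/B$, it suffices that $1-\bar w\le c\min(Kt,1)$. This fails with probability at most $\exp\{-cN\min(K^2t^2,1)/B\}$.
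- For $\widetilde\alpha\le\alpha+t$ with $t>16/B$, use $\widehat I(\alpha+t)\le e^{-Bt/4}\widehat I(\alpha+t/2)$ and (7) at $t/2$. It then suffices that $\bar w\ge e^{-Bt/4}$. This holds if $[1-t/8,1]$ contains at least $Nt/16$ observations, which fails with probability at most $e^{-Nt/64}$.

Since $K\ge B$, each failure probability is at most $e^{-cN\min(Kt^2,t)}$ in its range. Hence the risk is at most $Cr_N(K)$.

**Positive spacing.** For $\tau>0$, apply the same formulas to the finite differences, with $\sup\emptyset=0$. On a fixed context with both labels, the approximation to $\widehat I/\bar w$ converges uniformly. Because $\widehat I/\bar w-I$ is strictly decreasing, the estimate converges to $\widetilde\alpha$. Fixed features admit only $N+1$ threshold labelings, so this convergence is uniform in $\alpha$. Dominated convergence finishes the proof. ∎

### D.4 Proof of Theorem 3.3

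**Lower bound.** Let $D=\lceil C_2\log L\rceil$. Let $\Lambda$ consist of zero and the numbers $\pm2^jD/8$ with $j\ge1$ and $2^jD/8\le2B$, each with multiplicity $D+1$. If there are $J$ such values of $j$, then $J^2\le CB/D$. Hence $K(\Lambda)\le C(D^2+DB)$.

For $0\le\mu\le B$, we approximate $e^{-\mu u}$ on $[0,1]$ by $e^{-bu}$ times a polynomial of degree less than $D$, with $b\in\Lambda$. If $\mu\le D/8$, take $b=0$, so that the Taylor remainder is at most $\mu^D/D!\le2^{-D}$. Otherwise choose $b$ with $b/2<\mu\le b$ and expand $e^{(b-\mu)u}$. The error is
$$e^{-bu}\sum_{k\ge D}\frac{((b-\mu)u)^k}{k!}\le2^{-D}.$$

Now take two contexts with the same $S_\Lambda$ and a head with $\mu\ge0$. The case $\mu<0$ follows by reflection. For each label $y$ that occurs, let $x_y$ be its largest feature in either context. On $[0,x_y]$, both $e^{-\mu(x_y-x)}$ and $xe^{-\mu(x_y-x)}$ are within $2^{-D}$ of $E(\Lambda)$.

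Let $w_*$ be the largest unnormalized attention weight in either context. The two numerators in (1) then differ by at most $2N2^{-D}w_*$, and so do the two denominators. One denominator is at least $w_*$, and both ratios lie in $[0,1]$. The head outputs therefore differ by at most $4N2^{-D}$.

The decoded values differ by at most $4NL2^{-D}$, which is below $c_0/(2N)$ when $C_2$ is large. Lemma D.1 applies.

**Upper bound.** Let $D=\lfloor c_1\log L\rfloor$, with $c_1\le1/4$ chosen below and $C_0$ large enough that $D\ge1$. Put $b=\min\{B/(4D),N\}\ge1$. Let $f_0$ be the edge kernel for $\{0,b,\dots,Db\}$, which has resolution $K\asymp bD^2$. With $f=e^{-Dbu}f_0$, the estimator (3) has risk at most $Cr_N(K)\le C'r_N(B\log L)$. We show that it is nearly a Lipschitz function of scalar heads.

The kernel $f_0$ is a polynomial of degree at most $D$ in $e^{-bu}$, and this polynomial is bounded by one on $[1/e,1]$. By Lagrange interpolation at equally spaced nodes, its coefficients have absolute sum at most $C^D$. Hence
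$$\widehat I(a)=\sum_{j=D}^{2D}c_je^{-jba}Z(jb),\qquad\sum_j|c_j|\le C^D,\qquad Z(\mu):=\frac1N\sum_iY_ie^{\mu X_i}.\tag{11}$$

Call a context *regular* if both labels occur and the unweighted class means satisfy $m_--m_+\ge1/4$. By Hoeffding's inequality, this has probability at least $1-Ce^{-cN}$. On a regular context,
$$Z(0)=\frac{m_--F_N(0,0)}{m_--m_+}\ge\frac1N,\qquad|m_\pm-F_N(\pm B,0)|\le Ne^{-B}.$$
The head $F_N(B,\mu)$ is the logarithmic $\mu$-derivative of its denominator. For $0\le\mu\le B/2$, the negative class changes that denominator by a factor of at most $1+Ne^{-B/2}$. Thus
$$\Big|\log Z(\mu)-\log Z(0)-\int_0^\mu F_N(B,\nu)\,d\nu\Big|\le Ne^{-B/2}.$$

Consider two regular contexts, and mark the second with tildes. Let $\eta=\sup_{[-B,B]^2}|F_N-\widetilde F_N|$. The last two displays give
$$|\log Z(\mu)-\log\widetilde Z(\mu)|\le\zeta:=CND\eta+CN^2e^{-B/2}\qquad(0\le\mu\le2Db).$$
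Let their estimates be $a<\widetilde a$. We claim that $\widetilde a-a\le1/N+C^DN^3\zeta$. In proving this, we may assume $\zeta\le1$ and $\widetilde a\ge1/N$.

Since $a<1$, we have $\widehat I(a)=I(a)\le1$. Every positive example in the first context therefore satisfies $e^{Db(X_i-a)}\le N$, and so $e^{-jba}Z(jb)\le N^2$ for $j\le2D$. By (11), the second context's version of $\widehat I(a)$ is at most $I(a)+C^DN^2\zeta$.

On the other hand, $e^uf(u)$ is nonincreasing, so that same quantity is at least
$$e^{\widetilde a-a}I(\widetilde a)\ge I(a)+(\widetilde a-a)I(\widetilde a).$$
By (2), $I(\widetilde a)\ge c/(ND^2)$, and the claim follows.

Choose $c_1$ so that the accumulated factor $C^D$ is at most $L^{1/4}$, and take $C_0\ge24$. Since $e^{-B/2}\le L^{-1/2}$, the claim gives $|a-\widetilde a|\le L\eta+2/N$.

Let $\mathbf F$ be the bank of heads on a grid of mesh at most $1/(NL)$ in $[-B,B]^2$. Both partial derivatives of $F_N$ are covariances bounded by $1/4$, so
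$$|a-\widetilde a|\le L\|\mathbf F-\widetilde{\mathbf F}\|_\infty+3/N.$$
Finally, use McShane's extension formula
$$g(\mathbf v)=\inf_{\text{regular contexts}}\big\{\widehat\alpha+L\|\mathbf v-\mathbf F\|_\infty\big\},$$
clipped to $[0,1]$. This decoder is $L$-Lipschitz, and $g(\mathbf F)$ is within $3/N$ of $\widehat\alpha$ on every regular context. Its risk is therefore at most $Cr_N(B\log L)$. The lower bound matches this because $B\ge\log L$. ∎

### D.5 Proof of Corollary 3.4

Let $\theta$ collect all trained parameters. Along gradient flow, $\int_0^t|\dot\theta|^2$ equals the decrease in the loss, which is at most one. Cauchy–Schwarz gives $|\theta(t)-\theta(0)|\le\sqrt t$. Hence $\sum_h|\mu_h(t)|\le H+\sqrt{Ht}$ and $\max_h|\mu_h(t)|\le1+\sqrt t$. Apply the lower bounds of Theorems 3.1 and 3.3. ∎
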